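# SteinerNAM: Attaining the Optimal Trade-off between Accuracy and Consistent Explanations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two neural additive models (NAMs) that predict equally well can give very different explanations. Earlier work has tried to reduce this inconsistency or to extract information from it. We determine how much of it is unavoidable. Among all learners that reach excess risk $\varepsilon$ from $n$ examples, the smallest mean squared distance between the explanations of two independent runs is $\Theta(1/(n\varepsilon))$, in the worst case over data distributions. The upper bound holds for every model class of bounded Gaussian complexity, convex or not. It needs no assumption on feature dependence, identifiability or correct specification, and for standard classes it holds down to the minimax rate of prediction. Consequently, a rate-optimal linear model must remain inconsistent at every sample size, whereas a rate-optimal ReLU NAM can have inconsistency of order $n^{-1/5}$, and no less. The optimal learner, SteinerNAM, averages fits whose feature contributions have been randomly perturbed. Its guarantee extends to the SHAP values of non-additive models.

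## 1 Introduction

Explainable artificial intelligence is useful in lending or medicine only if the reasons given by a model survive retraining. The neural additive model (NAM) of Agarwal et al. [1] is attractive in such settings because its explanation is the model itself. It learns one shape function per feature and predicts with their sum.

Kim et al. [2] showed that these functions can change completely between runs of equal accuracy. When features carry overlapping information, credit can move from one to another with almost no effect on the risk. Radenovic et al. [3] reduce the variation by changing the architecture. Kim et al. instead regard it as a property of the data, and display it using Bayesian networks and feature dropout. They close by asking for a framework that serves both performance and explainability on all tasks and datasets.

Neither approach says how much inconsistency the data actually force. We therefore ask: *if a learner must predict well on every distribution, how consistent can its explanations be?* The answer is

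$$\text{excess risk}\times\text{inconsistency}\asymp 1/n .$$

This rate does not depend on the smoothness of the shape functions, although the difficulty of prediction does.

Our contributions are the following.

- We prove that every learner with excess risk $\varepsilon$ has worst-case inconsistency $\Omega(1/(n\varepsilon))$, whatever its architecture, prior or ensembling scheme (Theorem 1).
- We construct a learner that attains $O(1/(n\varepsilon))$ on all distributions simultaneously (Theorem 2, the main result). For nonparametric NAMs, rate-optimal prediction and vanishing inconsistency are thus compatible, even when the shape functions are not identifiable.
- We show that the same learner reports how large the set of equally valid explanations is (Theorem 3), and that it also stabilizes SHAP values.

## 2 Related Work

### 2.1 Neural Additive Model

Near-dependence among additive components is called concurvity [4]. Estimating the true components [5], [6] requires conditions on the joint distribution of the features, since otherwise the components are not identifiable. Shared bases [3], concurvity penalties [7] and BayesNAM [2] address the resulting variability in practice. The theorem in [2] shows that feature dropout rewards the use of several features in a Gaussian model, but does not bound the distance between runs.

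Caraker et al. [8] show that feature rankings cannot be faithful, stable and complete under collinearity, and recommend averaging over seeds. Such averaging removes the variance due to the seed. Lemma 1 below shows that a constant variance due to the sample can remain.

### 2.2 Stability and Random Perturbation

Eaton et al. [9] bound the disagreement between the *predictions* of independent runs. This does not control explanations, which can differ when the predictions coincide. Chakraborty et al. [10] study minimax estimation under stability constraints.

Bagging stabilizes any bounded output [11], [12]. Averaging a learner over subsamples of size $m$ gives inconsistency $O(m/n)$. For the nonparametric classes in Section 4, this is $\varepsilon^{-5/4}/n$ or $\varepsilon^{-3/2}/n$, which is constant at the optimal accuracy. Ahn et al. [13] obtain the rate $1/(n\varepsilon^2)$ for smooth convex optimization with $n$ stochastic gradients, which is informative only for $\varepsilon\gg n^{-1/2}$. For a ball in a kernel space, the classical variance formula for ridge regression has order $1/(n\varepsilon)$, but it depends on the quadratic geometry of that class.

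Our learner draws on several known ideas. Random linear perturbations come from online learning [14], [15]. The closest construction is that of Block et al. [16], who average minimizers perturbed by a Gaussian process on unlabeled points to obtain private learners with polynomial sample complexity. We also use random example weights [17], a variant of $Q$-aggregation [18], and offset Rademacher complexity [19]. The new steps are a modification of $Q$-aggregation that makes it exp-concave (Lemma 2) and two variance inequalities (Lemmas 4 and 5). The lower bound applies the classical Cramér–Rao and van Trees method [20], [21].

## 3 Methodology

Section 3.1 defines inconsistency and shows that a certain amount of it is unavoidable. Section 3.2 constructs a learner that incurs no more than this amount.

### 3.1 Unavoidable Inconsistency of Neural Additive Model

A *model* is a vector $f=(f_1,\dots,f_d)$ of real functions of the input $x$. Its explanation is $f(x)$ and its prediction is $h_f(x)=\sum_i f_i(x)$. We fix a class $\mathcal F$ of models with $|h_f|\le1$. For measurability we take $\mathcal F$ to be countable, for instance by using rational parameters.

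The main example is $\mathrm{NAM}_d(\mathcal G)$, which consists of the models $f_i(x)=g_i(x_i)/d$ with $g_i\in\mathcal G$. Here $\mathcal G$ is a class of shape functions $[0,1]\to[-1,1]$ that contains $0$ and is closed under negation. The factor $1/d$ fixes the scale of the predictions.

The loss $\ell(h,y)$ is bounded and twice continuously differentiable in $h\in[-1,1]$, with
$$|\ell'|\le L,\qquad \ell''\ge\mu>0 .$$
These conditions imply $\mu\le L$. They cover the squared loss with $|y|\le1$ ($L=4$, $\mu=2$) and the logistic loss ($L=1$, $\mu=1/6$). The risk under a distribution $P$ is $R(f)=\mathbb E_P\,\ell(h_f(x),y)$.

Explanations are compared on inputs from a *query distribution* $Q$, in the norm
$$\|f\|_Q^2=\sum_{i=1}^d\mathbb E_{x\sim Q}\,f_i(x)^2 .$$
A uniform $Q$ compares the plotted curves. The choice $Q=P_X$ compares the feature contributions of a random individual.

A *learner* receives $n$ labeled examples from $P$ and $2n$ unlabeled points from $Q$, all independent. The unlabeled points can be simulated if $Q$ is known, or set aside from the sample if $Q=P_X$. The learner returns a model $\hat f$ with predictions in $[-1,1]$. For NAMs, it may return any additive model, inside or outside the class. It is *$\varepsilon$-accurate* if
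$$\mathbb E R(\hat f)\le\inf_{f\in\mathcal F}R(f)+\varepsilon\qquad\text{for all }P,Q.$$
Its *inconsistency* is
$$\mathcal I(P,Q)=\mathbb E\,\|\hat f-\hat f'\|_Q^2, \tag{1}$$
where $\hat f$ and $\hat f'$ come from independent samples and independent seeds. This dominates the seed-only inconsistency observed in [2], which could be removed simply by fixing the seed. We write $\mathcal I^*(n,\varepsilon)$ for the infimum of $\sup_{P,Q}\mathcal I(P,Q)$ over all $\varepsilon$-accurate learners.

Training to optimality and then ensembling does not control (1).

**Lemma 1.** *Consider $\mathrm{NAM}_2(\mathcal G)$ with the squared loss, and suppose that some $g\in\mathcal G$ takes two values at distance $r>0$. For every $n$ there is a distribution $P$ on which every average of empirical risk minimizers has $\mathcal I(P,P_X)\ge r^2/120$.* (The proof is in the Appendix.)

To treat all learners, we say that $\mathcal G$ has *$q$ free contrasts of size $r$* if there are distinct points $t_1^\pm,\dots,t_q^\pm$ such that the closure of
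$$\big\{\big(g(t_j^+)-g(t_j^-)\big)_{j\le q}:g\in\mathcal G\big\}$$
contains $[-r,r]^q$. Any class that contains a nonconstant function and its rational multiples of modulus at most one has a free contrast.

**Theorem 1 (Accuracy Forces Inconsistency).** *Let $d\ge2$, let the loss be squared or logistic, and let $\mathcal G$ have $q$ free contrasts of size $r\le1$. If $\varepsilon\le\mu r^2/(240d)$, then every $\varepsilon$-accurate learner for $\mathrm{NAM}_d(\mathcal G)$ satisfies*
$$\sup_P\ \mathcal I(P,P_X)\ \ge\ \frac{\mu\,q\,r^2}{4000\,n\varepsilon}.$$
*This holds even if the model is correctly specified and the learner knows the feature distribution.*

*Sketch of proof.* Arrange the features in pairs that agree except on an event of probability $\gamma$ proportional to $\varepsilon$. Only this event reveals how credit is divided within a pair. It is frequent enough that an accurate learner must respond to it, but it supplies only about $n\gamma$ examples. The Cramér–Rao inequality then forces variance of order $1/(n\gamma)$. The full proof is in the Appendix. ∎

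Theorem 1 supports the position of Kim et al. [2] that inconsistency is not merely a defect of training.

### 3.2 Steiner Neural Additive Model

We use two standard complexity measures. For a class $\mathcal G$ of real functions, its Gaussian complexity is
$$W(\mathcal G)=\sup_{m}\ \sup_{u_1,\dots,u_m}\ \mathbb E\sup_{g\in\mathcal G}\frac1{\sqrt m}\sum_{j=1}^m\xi_j\,g(u_j),$$
where the $\xi_j$ are independent standard Gaussians. With $\mathcal F_i=\{f_i:f\in\mathcal F\}$, put
$$W=\sum_iW(\mathcal F_i),\qquad b_i=\sup_{f,x}|f_i(x)|,\qquad b=\max\Big\{1,\sum_ib_i\Big\}.$$
For $\mathrm{NAM}_d(\mathcal G)$ we have $W=W(\mathcal G)$ and $b=1$.

The difficulty of prediction is measured by the offset Rademacher complexity [19],
$$\mathfrak r_m=\frac1m\ \sup_{m'\le m}\ \sup_{x_1,\dots,x_{m'}}\mathbb E\sup_{\Delta}\sum_{k=1}^{m'}\Big[Ls_k\Delta(x_k)-\frac\mu{24}\Delta(x_k)^2\Big].$$
Here the $s_k$ are independent uniform signs, and $\Delta$ ranges over $h_f-h_{f'}$ with $f,f'\in\mathcal F$.

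We describe the learner for finite $\mathcal F$. No bound depends on $|\mathcal F|$, and the Appendix passes to countable classes. The learner works on blocks, each consisting of $m$ labeled examples $S=(z_1,\dots,z_m)$ and $2m$ query points $U=(u_1,\dots,u_{2m})$.

**1) Modeling Approach: A Distribution over Models.** As in BayesNAM, we fit a distribution $\rho$ on $\mathcal F$. Let $f_\rho$ be the mean model, $h_\rho$ its prediction, and $v_\rho(x)\in[0,1]$ the variance of $h_f(x)$ under $f\sim\rho$. For $z=(x,y)$, define
$$\mathcal L(\rho;z)=\ell(h_\rho(x),y)+\frac\mu6\Big(v_\rho(x)+\frac12v_\rho(x)^2\Big). \tag{2}$$
The term $v_\rho$ preserves the prediction rate of $\mathcal F$ when its convex hull is much larger. The term $v_\rho^2$ ensures that the loss is curved in every direction in which it has a slope.

**2) Optimization Approach: Perturbing the Feature Contributions.** Draw weights $w_k=3\omega_k^2$, with $\omega_k$ uniform on $[0,1]$. Draw one standard Gaussian $\xi_{ji}$ for each query point and each feature. All draws are independent. Solve
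$$\hat\rho\in\arg\min_\rho\ \frac1m\sum_{k=1}^mw_k\mathcal L(\rho;z_k)-\eta\,G(f_\rho),\qquad G(f)=\frac1{\sqrt{2m}}\sum_{j=1}^{2m}\sum_{i=1}^d\xi_{ji}f_i(u_j). \tag{3}$$
This problem is convex, and we break ties by smallest Euclidean norm. The block returns $\bar f=\mathbb E_{\omega,\xi}\,f_{\hat\rho}$.

Each draw pushes the explanation in a random direction among the models that fit well. The average maximizer of a Gaussian linear function over a convex set is the Steiner point of that set, which gives the method its name.

*SteinerNAM* sets
$$\eta=\frac{\varepsilon}{2W},\qquad m=\min\Big\{n,\ \big\lceil(63LW/\varepsilon)^2\big\rceil\Big\},$$
and averages $\bar f$ over $K=\lfloor n/m\rfloor$ disjoint blocks. In the trivial case $\varepsilon\ge3LW$, it returns a fixed member of $\mathcal F$. Its output is an average of models in $\mathcal F$, so it is additive whenever they are.

**Theorem 2 (SteinerNAM Attains the Optimal Trade-off).** *Let $\mathcal F$ be any class with $W,b<\infty$, and let $\varepsilon>0$ satisfy $\varepsilon\ge25\,\mathfrak r_n$. Then SteinerNAM is $\varepsilon$-accurate, and for all $P$ and $Q$,*
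$$\mathcal I(P,Q)\ \le\ 10^4\,\frac{L^2}{\mu}\cdot\frac{b\,W^2}{n\varepsilon}.$$

*Sketch of proof.* Let $Z$ be the fitted explanation on the query points. Its derivatives with respect to the example weights and the Gaussian noise involve the same inverse Hessian. The curvature of (2) therefore gives
$$\sum_k\|\partial_{\omega_k}Z\|^2\lesssim\frac{\operatorname{div}_\xi Z}{m\eta}.$$
The left side controls the variance over samples, since setting a weight to zero deletes an example. By Gaussian integration by parts, the divergence has mean at most $W$, however degenerate the Hessian is. The perturbation costs only $\eta W$ in risk. A second argument, based on Bessel's inequality, controls the effect of resampling the query points. The full proof is in the Appendix. ∎

Together, the two theorems determine the trade-off.

**Corollary 1.** *Under the assumptions of Theorem 1, suppose that $W(\mathcal G)<\infty$. For $25\,\mathfrak r_n\le\varepsilon\le\mu r^2/(240d)$,*
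$$c\,\frac{qr^2}{n\varepsilon}\ \le\ \mathcal I^*(n,\varepsilon)\ \le\ C\,\frac{W(\mathcal G)^2}{n\varepsilon},$$
*where $c,C>0$ are absolute constants. In this range, for fixed $\mathcal G$, inconsistency can vanish uniformly over distributions if and only if $n\varepsilon\to\infty$.*

The expectation defining $\bar f$ can be replaced by an average of $J$ draws. By Lemma 3 and (4) in the Appendix, this preserves accuracy and adds at most $2\pi W^2/(JK)$ to the inconsistency. Hence $JK\ge n\varepsilon$ fits suffice.

## 4 Applications

Table 1 applies Corollary 1 to common classes, with $d\ge2$ fixed.

**Table 1.** Optimal inconsistency when $\varepsilon$ is a sufficiently large constant multiple of the minimax excess risk. All entries are exact orders.

| Shape functions, bounded by 1 | Minimax excess risk | Optimal inconsistency |
|---|---|---|
| Linear, or constant on fixed bins | $n^{-1}$ | $1$ |
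| One hidden ReLU layer, any width, path norm at most 1 | $n^{-4/5}$ | $n^{-1/5}$ |
| 1-Lipschitz ReLU networks, any width and depth | $n^{-2/3}$ | $n^{-1/3}$ |
| Sums of stumps, total variation at most 1 | $n^{-2/3}$ | $n^{-1/3}$ |

The table uses the following known facts. Suppose the $L^2$ metric entropy of $\mathcal G$ at scale $\delta$ is $O(\delta^{-\alpha})$, uniformly over probability measures, with $\alpha<2$. Then $W(\mathcal G)<\infty$ by Dudley's integral, and $\mathfrak r_n=O(n^{-2/(2+\alpha)})$ by chaining [19].

Lipschitz functions and functions of bounded variation have $\alpha=1$. The networks in the second row are differences of bounded convex Lipschitz functions, which have $\alpha=1/2$ [22, Section 2.7]. Finite-dimensional classes have $\mathfrak r_n=O(1/n)$, by completing the square. The matching lower bounds for prediction are classical, since the closures of the nonparametric classes contain Hölder balls of smoothness $1/\alpha$ [23].

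Thus flexible models can be consistent at their optimal prediction rate, while linear models cannot. A flexible model already has excess risk much larger than $1/n$, and spending a comparable amount on stability is enough.

The dependence on $W$ cannot be improved in general. With $2q$ bins there are $q$ free contrasts of size 1 and $W^2\le2q$, so $\mathcal I^*\asymp q/(n\varepsilon)$ with absolute constants. A Hölder ball of smoothness $\beta\le1$ has $q$ free contrasts of size of order $q^{-\beta}$, for every $q$. Theorem 1 therefore rules out a bound $O(1/(n\varepsilon))$ when $\beta<1/2$, and Theorem 2 proves one when $\beta>1/2$.

### 4.1 Reporting Ambiguity in the Data

Kim et al. [2] value inconsistency because it warns that other valid explanations exist. A consistent learner could conceal this warning. SteinerNAM retains it in the score
$$\hat\Gamma=\mathbb E_{\omega,\xi}\,G(f_{\hat\rho}),$$
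which is computed from one block.

For a set $\mathcal R$ of models, define $\operatorname{width}(\mathcal R)=\mathbb E_{U,\xi}\sup_{f\in\mathcal R}G(f)$. This is zero for a single model, and it grows as the explanations in $\mathcal R$ spread apart.

**Theorem 3 (The Score Measures the Set of Valid Explanations).** *Let $\mathcal F$ be finite and $25\,\mathfrak r_n\le\varepsilon<3LW$. Suppose $f^*\in\mathcal F$ minimizes the risk over $\operatorname{conv}\mathcal F$, as it does under correct specification. Let $\mathcal R_\delta=\{f\in\operatorname{conv}\mathcal F:R(f)\le R(f^*)+\delta\}$. Then for every $\delta>0$,*
$$\operatorname{width}(\mathcal R_0\cap\mathcal F)-\frac{24W\mathfrak r_m}{\varepsilon}\ \le\ \mathbb E\hat\Gamma\ \le\ \operatorname{width}(\mathcal R_\delta)+3W\sqrt{\varepsilon/\delta}.$$

When $\mathfrak r_m\ll\varepsilon\ll\delta$, the expected score thus lies essentially between the widths of the optimal and the nearly optimal explanations. The proof is in the Appendix.

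### 4.2 Explaining Non-additive Models

Theorem 2 does not require $f_i$ to depend on $x_i$ alone. It therefore covers interaction terms, such as the latitude–longitude term in [2].

It also covers post-hoc explanations. Let $\mathcal H$ be a class of predictors bounded by 1. Associate with each $h\in\mathcal H$ its baseline and its $d$ interventional SHAP values [24], for a fixed background distribution. These $d+1$ functions sum to $h$.

Each SHAP value is a difference of two averages of $h$, under probability measures that do not depend on $h$. Jensen's inequality gives $W\le(2d+1)W(\mathcal H)$, and $b\le2d+1$. Since SHAP is linear in $h$, the output of our learner is the exact SHAP explanation of its own predictor. For every $\varepsilon\ge25\,\mathfrak r_n$, this predictor is $\varepsilon$-accurate and its SHAP values have inconsistency $O\big(d^3W(\mathcal H)^2/(n\varepsilon)\big)$.

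## 5 Conclusion

At excess risk $\varepsilon$, the unavoidable inconsistency of additive explanations has order $1/(n\varepsilon)$. Perturbing the feature contributions and averaging attains this order on all distributions, while retaining a measure of the ambiguity in the data.

The results are statistical and worst-case, and the constants are not optimized. We report no experiments and do not claim that (3) can be solved efficiently for a general deep architecture. Consistency also does not make an explanation causal. When several explanations fit equally well, SteinerNAM chooses among them reproducibly.

---

# Appendix: Supplements to SteinerNAM

## Proofs

### Proof for Lemma 1

Let $g(t^+)-g(t^-)=r$, and let $x_1$ be uniform on $\{t^+,t^-\}$. With probability $1-1/n$, set $x_2=x_1$ and $y=0$. Otherwise, let $x_2$ be the other point and let $y$ be uniform on $\{\pm r/2\}$.

With probability at least $1/e$, the sample contains exactly one example of the second kind. One of the models $\pm(g,-g)/2$ then has zero training loss. Hence every minimizer interpolates the sample, and so does every average of minimizers.

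With probability at least $1/(4e^2)$, this happens in both runs, with the same exceptional input and opposite labels. The two predictions at that input then differ by $r$, so the squared differences of the two contributions sum to at least $r^2/2$. Each feature value has probability $1/2$, which gives $\|\hat f-\hat f'\|_Q^2\ge r^2/4$. Finally, $16e^2<120$. ∎

### Proof for Theorem 1

**Construction.** Put
$$p=\lfloor d/2\rfloor\ge d/3,\qquad N=pq,\qquad\gamma=\frac{8\pi^2d^2\varepsilon}{\mu pr^2}\le1 .$$
Draw $\chi\sim\mathrm{Bernoulli}(\gamma)$. For each $a\le p$, independently draw a uniform index $J_a\in\{1,\dots,q\}$ and a uniform sign $s_a$. Set $x_{2a-1}=t_{J_a}^{s_a}$. Set $x_{2a}=x_{2a-1}$ if $\chi=0$, and $x_{2a}=t_{J_a}^{-s_a}$ if $\chi=1$. If $d$ is odd, the last feature is constant. Let $Q$ be the law of $x$.

For $\theta\in[-r,r]^N$, define
$$h_\theta(x)=\frac\chi d\sum_{a=1}^ps_a\theta_{aJ_a}.$$
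On the support of $Q$, this is a limit of predictions in the class. To see this, choose $g_{2a-1}$ with contrasts approaching $(\theta_{aj})_j$, put $g_{2a}=-g_{2a-1}$, and use zero for an unpaired feature.

Under $P_\theta$, let $x\sim Q$ and $y\in\{\pm1\}$. The conditional mean of $y$ is $h_\theta(x)$ for the squared loss, and $\tanh(h_\theta(x)/2)$ for the logistic loss. In both cases $h_\theta(x)$ minimizes the conditional risk, so the excess risk of $\hat f$ is at least $\frac\mu2\mathbb E_Q(h_{\hat f}-h_\theta)^2$.

Since $|h_\theta|\le1/2$, the Fisher information of the sample about one coordinate $\theta_{aj}$ is at most
$$\frac43\,n\,\mathbb E_Q(\partial_{aj}h_\theta)^2=\frac{4n\gamma}{3qd^2}.$$
The seed and the unlabeled points carry no information about $\theta$.

**Accuracy bounds the bias.** From the learner's output, define
$$\hat\theta_{aj}=\frac d2\Big[\hat f_{2a-1}(t_j^+)-\hat f_{2a-1}(t_j^-)-\hat f_{2a}(t_j^+)+\hat f_{2a}(t_j^-)\Big].$$
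Given $\chi=1$, the functions $\psi_{aj}=s_a\mathbf 1\{J_a=j\}$ are centered and orthogonal, with second moment $1/q$. Independence of the pairs gives
$$\mathbb E_Q\big[(h_{\hat f}-h_\theta)\psi_{aj}\mid\chi=1\big]=\frac{\hat\theta_{aj}-\theta_{aj}}{qd}.$$
In particular, $\hat\theta$ is bounded. Bessel's inequality yields
$$\mathbb E_Q(h_{\hat f}-h_\theta)^2\ge\frac{\gamma}{qd^2}\|\hat\theta-\theta\|^2 .$$
Let $T(\theta)=\mathbb E_\theta\hat\theta$. This map is smooth, because the data take finitely many values. Accuracy and Jensen's inequality give
$$\|T(\theta)-\theta\|^2\le\frac{2qd^2\varepsilon}{\mu\gamma}=\frac{Nr^2}{4\pi^2}.$$

**Small bias forces sensitivity.** Let $\nu$ be the product density with factors $r^{-1}\cos^2(\pi\theta_{aj}/(2r))$. It vanishes on the boundary of the cube, and $\int\|\nabla\log\nu\|^2\,d\nu=N\pi^2/r^2$. Integration by parts and Cauchy–Schwarz give
$$\int\operatorname{div}T\,d\nu=N-\int\langle T-\theta,\nabla\log\nu\rangle\,d\nu\ge\frac N2 .$$
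By Cauchy–Schwarz again, $\int\sum_{a,j}(\partial_{aj}T_{aj})^2\,d\nu\ge N/4$.

**Sensitivity forces inconsistency.** Each paired feature is uniform on $2q$ points. Applying Cauchy–Schwarz to the four terms of $\hat\theta_{aj}$ gives
$$\|\hat f-\hat f'\|_Q^2\ge\frac{\|\hat\theta-\hat\theta'\|^2}{2qd^2}.$$
By the Cramér–Rao inequality in each coordinate,
$$\mathcal I(P_\theta,Q)\ge\frac1{qd^2}\sum_{a,j}\operatorname{Var}_\theta\hat\theta_{aj}\ge\frac3{4n\gamma}\sum_{a,j}(\partial_{aj}T_{aj})^2 .$$
Averaging over $\nu$, we obtain
$$\sup_\theta\mathcal I(P_\theta,Q)\ge\frac{3N}{16n\gamma}=\frac{3\mu p^2qr^2}{128\pi^2d^2n\varepsilon}\ge\frac{\mu qr^2}{384\pi^2n\varepsilon}.$$
Since $384\pi^2<4000$, the theorem follows. ∎

### Preliminary Lemmas for Theorem 2

For a random element $Z$ of a Hilbert space, write $\operatorname{Var}Z=\mathbb E\|Z-\mathbb EZ\|^2$. We use three standard facts.

- **Efron–Stein inequality** [25]. Let $Z$ be a function of independent variables. Let $Z^{(k)}$ be obtained by resampling the $k$th variable, and let $Z_k$ be any function of the others. Then
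$$\operatorname{Var}Z\le\tfrac12\sum_k\mathbb E\|Z-Z^{(k)}\|^2\le\sum_k\mathbb E\|Z-Z_k\|^2 .$$
- **Contraction** [26]. Let $\Omega,a_k,c_k$ be bounded functions on a set, with $|c_k(t)-c_k(t')|\le|a_k(t)-a_k(t')|$. Then
$$\mathbb E\sup_t\Big[\Omega(t)+\sum_ks_kc_k(t)\Big]\le\mathbb E\sup_t\Big[\Omega(t)+\sum_ks_ka_k(t)\Big].$$
- A Rademacher average is at most $\sqrt{\pi/2}$ times the corresponding Gaussian average.

The definition of $W$ at a single point, and the third fact, give respectively
$$\sum_i|f_i(x)-f_i'(x)|\le\sqrt{2\pi}\,W\quad(f,f'\in\operatorname{conv}\mathcal F),\qquad\mathfrak r_m\le\frac{\sqrt{2\pi}\,LW}{\sqrt m}. \tag{4}$$

In Lemmas 2–5, $\mathcal F$ is finite and we consider one block. We write $P_w\phi=\frac1m\sum_kw_k\phi(z_k)$, $P\phi=\mathbb E_P\phi$, and $\kappa=4L^2/\mu$. Note that $\mathbb Ew_k=1$.

**Lemma 2.** *Along every line in the simplex, the derivatives of $\mathcal L(\cdot\,;z)$ satisfy $\dot{\mathcal L}^2\le\kappa\ddot{\mathcal L}$.*

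*Proof.* Write $\mathcal L=\ell(h,y)+\varphi(v)$, where $\varphi'\in[\mu/6,\mu/3]$ and $\varphi''=\mu/6$. Both $h$ and $v+h^2$ are linear in $\rho$, so $\ddot v=-2\dot h^2$. Hence
$$\ddot{\mathcal L}=(\ell''-2\varphi')\dot h^2+\varphi''\dot v^2\ge\frac\mu3\dot h^2+\frac\mu6\dot v^2 .$$
By Cauchy–Schwarz and $\mu\le L$,
$$\dot{\mathcal L}^2\le\Big(L|\dot h|+\frac\mu3|\dot v|\Big)^2\le\Big(\frac{3L^2}\mu+\frac{2\mu}3\Big)\ddot{\mathcal L}\le\kappa\ddot{\mathcal L}.\qquad∎$$

**Lemma 3.** *For every $f^*\in\mathcal F$, we have $\mathbb ER(f_{\hat\rho})-R(f^*)\le12\,\mathfrak r_m+\eta W$.*

*Proof.* Put
$$\Delta_\rho=h_\rho-h_{f^*},\qquad e_\rho=\ell(h_\rho,y)-\ell(h_{f^*},y),\qquad D_\rho=\Delta_\rho^2+v_\rho=\mathbb E_{f\sim\rho}\Delta_f^2 .$$
Move from $\rho$ toward the point mass at $f^*$. Initially, $\dot h=-\Delta_\rho$ and $\dot v=\Delta_\rho^2-v_\rho$. Strong convexity of $\ell$ gives
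$$\dot{\mathcal L}\le-e_\rho-\frac\mu2\Delta_\rho^2+\frac\mu3\Delta_\rho^2-\frac\mu6v_\rho=-e_\rho-2cD_\rho,\qquad c=\frac\mu{12}.$$
At $\hat\rho$, the derivative of the objective (3) in this direction is nonnegative. Thus
$$P_w(e_{\hat\rho}+2cD_{\hat\rho})\le\eta\big(G(f_{\hat\rho})-G(f^*)\big). \tag{5}$$
It follows that
$$R(f_{\hat\rho})-R(f^*)\le X+\eta\big(G(f_{\hat\rho})-G(f^*)\big), \tag{6}$$
where
$$X=\sup_\rho\big[(P-P_w)(e_\rho+cD_\rho)-c(P+P_w)D_\rho\big].$$
The last term of (6) has mean at most $\eta W$, because $\mathbb EG(f^*)=0$.

To bound $\mathbb EX$, introduce an independent copy of the pairs $(z_k,w_k)$ and symmetrize. This gives
$$\mathbb EX\le\frac2m\,\mathbb E\sup_\rho\sum_kw_k\big[s_k(e_\rho+cD_\rho)-cD_\rho\big](z_k).$$
Split the bracket into $s_ke_\rho-\frac c2D_\rho$ and $cs_kD_\rho-\frac c2D_\rho$, and take separate suprema.

In the first part, contraction replaces $e_\rho$ by $L\Delta_\rho$. The expression is then linear in $\rho$, so it suffices to consider point masses. The second part is already linear in $\rho$. After restricting it to point masses, contraction replaces $cs_k\Delta_f^2$ by $Ls_k\Delta_f$, since $|\Delta_f|\le2$ and $4c\le L$.

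Given the data and the weights, each part is therefore at most
$$\mathbb E_s\sup_{f\in\mathcal F}\sum_kw_k\Big[Ls_k\Delta_f(x_k)-\frac\mu{24}\Delta_f(x_k)^2\Big].$$
This is convex in $w\in[0,3]^m$, and it is at most $3m\mathfrak r_m$ at each vertex. Hence $\mathbb EX\le12\,\mathfrak r_m$. ∎

For the next two lemmas, put $\sigma=\eta/\sqrt{2m}$ and $\xi_j=(\xi_{ji})_{i\le d}$, and define
$$\Phi(\xi)=\max_\rho\Big[\sigma\sum_j\langle\xi_j,f_\rho(u_j)\rangle-P_w\mathcal L(\rho;\cdot)\Big].$$
This function is convex and Lipschitz. Wherever it is differentiable, every solution of (3) satisfies $\nabla_{\xi_j}\Phi=\sigma f_{\hat\rho}(u_j)$. The fitted values on $U$ are thus unique for almost every $\xi$. Gaussian integration by parts gives
$$\mathbb E_\xi f_{\hat\rho}(u_j)=\sigma^{-1}\,\mathbb E_\xi[\xi_j\Phi]. \tag{7}$$
For a list $V$ of points, $\|\cdot\|_V$ denotes the norm for its empirical distribution.

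**Lemma 4.** *Fix $U$. In the norm $\|\cdot\|_U$, we have $\operatorname{Var}_S\bar f\le6\kappa W/(m\eta)$.*

*Proof.* Let $M\rho=(2m)^{-1/2}(f_\rho(u_j))_{j\le2m}$. Then $\|M\rho\|=\|f_\rho\|_U$ and $G(f_\rho)=\langle\xi,M\rho\rangle$.

Temporarily add $\lambda\sum_f\rho_f\log\rho_f$ to (3), with $\lambda>0$. The minimizer $\rho_\lambda$ is unique and lies in the relative interior of the simplex. On the tangent space of the simplex, the Hessian $H$ of the objective at $\rho_\lambda$ is positive definite. Let $\nabla_k$ be the gradient of $\mathcal L(\cdot\,;z_k)$ on that space. Lemma 2 gives
$$\Sigma:=\frac1m\sum_kw_k\nabla_k\nabla_k^\top\preceq\kappa H .$$

By the implicit function theorem, $Z=M\rho_\lambda$ is continuously differentiable in $(\omega,\xi)$. With $M$ restricted to the tangent space,
$$\partial_\xi Z=\eta MH^{-1}M^\top,\qquad\partial_{\omega_k}Z=-\frac{6\omega_k}mMH^{-1}\nabla_k .$$
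Since $36\omega_k^2=12w_k$,
$$\sum_k\|\partial_{\omega_k}Z\|^2=\frac{12}m\operatorname{tr}\big(MH^{-1}\Sigma H^{-1}M^\top\big)\le\frac{12\kappa}{m\eta}\operatorname{div}_\xi Z. \tag{8}$$

Let $Z_k$ be the value of $Z$ at $\omega_k=0$. It depends on neither $\omega_k$ nor $z_k$. By Cauchy–Schwarz,
$$\int_0^1\|Z-Z_k\|^2\,d\omega_k\le\frac12\int_0^1\|\partial_{\omega_k}Z\|^2\,d\omega_k .$$
For fixed $\xi$, apply Efron–Stein to the pairs $(z_k,\omega_k)$. With (8), this gives
$$\mathbb E_\xi\operatorname{Var}_{S,\omega}Z\le\frac{6\kappa}{m\eta}\,\mathbb E\operatorname{div}_\xi Z=\frac{6\kappa}{m\eta}\,\mathbb E\langle\xi,Z\rangle\le\frac{6\kappa W}{m\eta}.$$
Integration by parts is valid because each coordinate of $Z$ is bounded and is nondecreasing in the corresponding coordinate of $\xi$.

As $\lambda\to0$, every limit point of $\rho_\lambda$ solves (3). Hence $Z\to M\hat\rho$ almost surely, and the bound passes to the limit by bounded convergence. By Jensen's inequality, averaging over $\omega$ and $\xi$ can only decrease the variance. ∎

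**Lemma 5.** *Split $U$ into halves $V$ and $V'$, and fix $S$ and $V$. In the norm $\|\cdot\|_V$, we have $\operatorname{Var}_{V'}\bar f\le bW/\sqrt m$.*

*Proof.* By Jensen's inequality, it suffices to prove the bound for $\mathbb E_\xi f_{\hat\rho}$ with $\omega$ fixed. Let $j$ range over the indices of $V$, and $k$ over those of $V'$.

Let $\Phi_k$ be $\Phi$ evaluated at $\xi_k=0$. It does not depend on $u_k$. Put
$$\delta_k=\mathbb E_{\xi_k}\Phi-\Phi_k .$$
Convexity gives $\delta_k\ge0$. The bound $|\Phi-\Phi_k|\le\sigma\sum_ib_i|\xi_{ki}|$ gives $\delta_k\le\sigma b$.

Convexity also gives $\Phi-\Phi_k\le\sigma\langle\xi_k,f_{\hat\rho}(u_k)\rangle$, so that $\sum_k\mathbb E_\xi\delta_k\le\sigma\sqrt m\,W$. Therefore
$$\sum_k\mathbb E_\xi\delta_k^2\le\sigma^2b\sqrt m\,W. \tag{9}$$

By (7), the averaged explanation at $u_j$ is $B_j=\sigma^{-1}\mathbb E_\xi[\xi_j\Phi]$. Compare it with $B_j^k=\sigma^{-1}\mathbb E_\xi[\xi_j\Phi_k]$, which does not depend on $u_k$. Since $j\ne k$,
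$$B_j-B_j^k=\sigma^{-1}\mathbb E_\xi[\xi_j\delta_k].$$
The variables $\xi_{ji}$ are orthonormal, so Bessel's inequality gives
$$\sum_j\|B_j-B_j^k\|^2\le\sigma^{-2}\,\mathbb E_\xi\delta_k^2 .$$
By Efron–Stein and (9), the variance is at most
$$\frac1m\sum_k\sigma^{-2}\,\mathbb E\delta_k^2\le\frac{bW}{\sqrt m}.\qquad∎$$

### Proof for Theorem 2

If $\varepsilon\ge3LW$, then (4) shows that any fixed model is $\varepsilon$-accurate, and its inconsistency is zero. Otherwise, (4), the choice of $m$ and the assumption $\varepsilon\ge25\,\mathfrak r_n$ imply
$$\mathfrak r_m\le\varepsilon/25,\qquad\sqrt m\le64LW/\varepsilon. \tag{10}$$
We first take $\mathcal F$ finite.

**Accuracy.** By Lemma 3, a single draw has expected excess risk at most $\frac{12}{25}\varepsilon+\frac12\varepsilon=0.98\,\varepsilon$. Since the risk is convex, the same bound holds after averaging over draws and blocks.

**From empirical norms to $Q$.** For a list $V$ of at least $m$ independent points from $Q$, define
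$$\operatorname{dev}(V)=\sup_{f,f'\in\operatorname{conv}\mathcal F}\big(\|f-f'\|_Q^2-\|f-f'\|_V^2\big).$$
Symmetrize each coordinate separately. The square function is $4b_i$-Lipschitz on $[-2b_i,2b_i]$, and taking a convex hull does not change a Rademacher average. Contraction therefore gives
$$\mathbb E\operatorname{dev}(V)\le\sum_i2\cdot4b_i\cdot2\sqrt{\pi/2}\,\frac{W(\mathcal F_i)}{\sqrt m}\le\frac{21bW}{\sqrt m}. \tag{11}$$

**Inconsistency.** The block output $\bar f$ is a function of three independent objects: $S$, $V$ and $V'$. By Efron–Stein, $\mathbb E\|\bar f-\bar f'\|_Q^2$ is at most the sum of the three mean squared changes caused by resampling one of them.

When $S$ is resampled, we pass to $\|\cdot\|_U$ by (11) and apply Lemma 4. When one half of $U$ is resampled, we pass to the empirical norm of the other half and apply Lemma 5. A mean squared change is twice the conditional variance, so
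$$\mathbb E\|\bar f-\bar f'\|_Q^2\le\frac{12\kappa W}{m\eta}+\frac{(4+63)\,bW}{\sqrt m}\le4384\,\frac{L^2}\mu\cdot\frac{bW^2}{m\varepsilon}.$$
The last step uses (10), $\mu\le L$ and $b\ge1$. Averaging $K\ge n/(2m)$ independent blocks divides the inconsistency by $K$. This proves the claim with constant $8768$.

**Countable classes.** Enumerate $\mathcal F$, let $\mathcal F^N$ consist of its first $N$ members, and fix $\zeta>0$. On each block, use the smallest $N$ such that every member of $\mathcal F$ is within $\zeta$ of some member of $\mathcal F^N$, in every coordinate at all $3m$ inputs. Such an $N$ exists by boundedness. Below, $O(\zeta)$ hides factors that depend on $m,d,\eta,L,b$, but not on the data, $P$ or $Q$.

Inequality (5) holds for comparators in $\mathcal F^N$. It therefore holds for every $f^*\in\mathcal F$, up to an error $O(\zeta)(1+\|\xi\|_1)$. The bound on $\mathbb EX$ applies with the supremum taken over all finitely supported $\rho$. Hence Lemma 3 holds up to $O(\zeta)$.

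For every $N'\ge N$, the functions $\Phi$ associated with $\mathcal F^N$ and $\mathcal F^{N'}$ differ by $O(\zeta)(1+\|\xi\|_1)$, and they increase with $N'$. By (7), the averaged values on $U$ converge as $N'\to\infty$, and our output is within $O(\zeta)$ of this limit on $U$. The limit satisfies Lemmas 4 and 5 by bounded convergence. Inequality (11) holds for the whole class.

Both conclusions thus hold up to $O(\zeta)$. For small enough $\zeta$, the errors are absorbed by the gaps between $0.98$ and $1$, and between $8768$ and $10^4$. ∎

### Proof for Theorem 3

By strong convexity, all members of $\mathcal R_0$ have the same predictions $P$-almost surely. The left side of (5) is therefore almost surely the same for every comparator in $\mathcal R_0\cap\mathcal F$. So in (6) we may replace $G(f^*)$ by the maximum of $G$ over this set. Taking expectations gives
$$0\le12\,\mathfrak r_m+\eta\big(\mathbb E\hat\Gamma-\operatorname{width}(\mathcal R_0\cap\mathcal F)\big).$$
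Since $\eta=\varepsilon/(2W)$, this is the lower bound.

For the upper bound, the excess risk of $f_{\hat\rho}$ is nonnegative, and its mean is at most $\varepsilon$ by Lemma 3 and (10). Markov's inequality gives $\mathbb P(f_{\hat\rho}\notin\mathcal R_\delta)\le\varepsilon/\delta$.

Let $Y=\max_{f\in\mathcal F}G(f)-G(f^*)\ge0$. Given $U$, it has mean at most $W$, and by (4) it is $\sqrt{2\pi}\,W$-Lipschitz in $\xi$. The Gaussian Poincaré inequality [25] gives $\mathbb EY^2\le(1+2\pi)W^2\le9W^2$. Since $f^*\in\mathcal R_\delta$,
$$G(f_{\hat\rho})\le\sup_{f\in\mathcal R_\delta}G(f)+Y\,\mathbf 1\{f_{\hat\rho}\notin\mathcal R_\delta\}.$$
Taking expectations and applying Cauchy–Schwarz completes the proof. ∎
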